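# Lazily Revised Kinky Inference: Universal Approximation at the Exact Noise Floor with Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazily Adapted Constant Kinky Inference (LACKI) learns every continuous function on a compact set up to about twice a known bound on the observational error. We give a rule that needs no such bound and satisfies a stronger universality theorem. The error in the data may be the sum of an adversarial part, bounded by an unknown $\bar e$, and noise with an arbitrary unknown symmetric law. The inputs may be generated in closed loop. Almost surely, the uniform prediction error is at most $\bar e$ in the limit of dense data, which is best possible. For Hölder targets, uniform inputs and polynomially small failure probability, the excess over $\bar e$ is optimal up to a constant for *every* symmetric noise law. A variant tolerates adversarial noise magnitudes. We deduce guarantees for online learning and model-reference adaptive control.

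## 1 Introduction

A controller that learns its plant during operation has little say in the quality of its data. The states it visits depend on its earlier predictions. Its measurements contain sensor noise, which can be averaged away, and systematic errors, which cannot. Usually the size of neither is known.

Lipschitz interpolation and nonlinear set membership methods [1, 2] treat all errors as systematic, and predict between a floor and a ceiling function. Calliess [3] (see also [4]) combined them with an estimate of the Hölder constant. The main theorem on the resulting LACKI rule [3, Thm. 2.14] assumes that the errors are bounded by $\bar e$ and that the rule is given a parameter $\lambda=2\bar e+q$ with $q>0$. For any continuous target and data that become dense in a compact set $I$, it gives

$$\limsup_{n\to\infty}\ \sup_{x\in I}|\hat f_n(x)-f(x)|\le 2\bar e+\tfrac32q. \tag{1}$$

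The closest later work is by Huang, Roberts and Calliess [5]. They consider i.i.d. noise in $[-E,E]$ with mass at least $c\delta^\eta$ within $\delta$ of each endpoint, and no systematic error. For i.i.d. inputs in dimension $d$, they show that Lipschitz interpolation with a valid Hölder constant and exponent $\alpha$ has expected uniform error $O((\log n/n)^{\alpha/(d+\eta\alpha)})$. They also prove LACKI consistent under bounded random noise, and leave lower bounds open.

Either kind of error is easy to handle alone. The nearest neighbour rule has limiting error $\bar e$ but does not remove noise. Adaptive local smoothers remove noise, but their usual oracle inequalities multiply the bias, and hence $\bar e$, by a constant larger than one. We introduce *Lazily Revised Kinky Inference* (LARKI), which handles both at once and is told nothing about the target or the errors. We prove the following.

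- The right-hand side of (1) becomes $\bar e$, even when arbitrary i.i.d. symmetric noise is added. No moments or density are required. This follows from a finite-sample inequality that holds at all times, for adaptively chosen inputs (Thm. 2.6).
- For each noise law, an explicit functional gives the excess error over $\bar e$ (Thm. 2.8). At high confidence, no rule can improve on it by more than a constant for all $\bar e$, even if it knows the law, $\bar e$ and the Hölder class (Thm. 2.9). For symmetric noise as in [5], the exponent $\eta$ is replaced by $\min\{\eta,2\}$.
- On regular grids, our worst-case rate is slower than LACKI's by a logarithmic factor. This is unavoidable for rules that remove random noise and improve the factor $2$ in (1) (Prop. 2.10).
- A variant attains the limit $\bar e$ when only the signs of the noise are random (Thm. 2.11).

The construction draws on intersections of confidence intervals [6, 7] and on the inversion of signed-rank tests [8]. These and other debts are discussed in Appendix A.1.

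Sec. 2 defines the rule and establishes its properties. Sec. 3 applies it to tracking control, and Sec. 4 concludes. The appendix contains the supporting derivations.

## 2 Kinky inference with lazily revised predictions

### 2.1 The learning problem

**Setting.** Let $(\mathcal X,\mathfrak d)$ be a separable metric space and let $f:\mathcal X\to\mathbb R$ be continuous. Vector-valued targets are treated one component at a time. We observe inputs $s_i$ and outputs

$$y_i=f(s_i)+b_i+\xi_i,\qquad |b_i|\le\bar e,\qquad i=1,2,\dots$$

The systematic errors $b_i$ are otherwise arbitrary. In particular, they may depend on the noise $\xi_i$. We write

$$\omega_x(h)=\sup\{|f(s)-f(x)|:\mathfrak d(s,x)\le h\}.$$

Our main noise model is the following.

**(S)** There is a filtration $(\mathcal F_i)$ such that $s_i$ is $\mathcal F_{i-1}$-measurable, while $\xi_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. All $\xi_i$ have the same law $P$, which is symmetric about $0$.

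The error model of [3] is the case $\xi_i\equiv0$.

**Measuring the noise.** Let $\Psi$ be the set of odd nondecreasing functions $\mathbb R\to[-1,1]$. For $\xi\sim P$, define

$$\kappa_P(\delta)=\sup_{\psi\in\Psi}\mathbb E\big[2\psi(\xi+\delta)-\psi(\xi+\delta)^2\big],\qquad \Delta_P(u)=\inf\{\delta>0:\kappa_P(\delta)\ge u\}.$$

Throughout, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Since $v\mapsto2v-v^2$ increases on $[-1,1]$, the function $\kappa_P$ is nondecreasing with values in $[0,1]$. By Lem. A.5, $\Delta_P(u)\to0$ as $u\to0$ for every symmetric $P$.

### 2.2 Lazily Revised Kinky Inference (LARKI)

**Definition 2.1 (Windows).** For each level $j\ge0$, let $h_j=2^{-j}$ and fix countably many centres $c$ whose open balls $B(c,h_j)$ cover $\mathcal X$. Each pair $(j,c)$ defines a *window* $W=B(c,2h_j)$ with *core* $B(c,h_j)$. Fix weights $w_W>0$ with $\sum_Ww_W\le1$ and a confidence parameter $\gamma\in(0,1)$. Put

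$$t_W(k)=\log\frac{10k^3}{\gamma w_W},\qquad \varphi_W(x)=\frac{(\mathfrak d(x,c)-h_j)_+}{(2h_j-\mathfrak d(x,c))_+}\in[0,\infty].$$

The function $\varphi_W$ is continuous, zero on the core and infinite outside $W$. On $[0,1]^d$ we always use the maximum norm, the centres of the $2^{jd}$ dyadic cubes, and $w_W=2^{-j(d+1)-1}$.

**Definition 2.2 (Tests).** A *test* is a family of Borel sets $A_{W,k}\subset\mathbb R^k$, $k\ge1$, that do not contain $0$ and are closed under increasing any coordinate. Our default is the *score test*

$$A_{W,k}=\{z:T(z)>8t_W(k)\},\qquad T(z)=\sup_{\psi\in\Psi}\sum_{i=1}^k\big(2\psi(z_i)-\psi(z_i)^2\big).$$

This is a test because $T(0)=0$ and $T$ is nondecreasing in each coordinate. Membership in $A_{W,k}$ means that a vector of residuals is too positive to be noise.

Let $y_{W,k}$ and $\xi_{W,k}$ be the vectors of outputs and noise values of the first $k$ samples whose inputs lie in $W$. Let $k_n(W)$ be the number of inputs in $W$ up to time $n$. Scalars are added to vectors coordinatewise.

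**Definition 2.3 (LARKI rule).** A window is *in use* at time $n$ if $k=k_n(W)\ge1$ and $w_W\ge e^{-n}$. Its floor and ceiling functions are

$$\mathfrak l_W(x)=\sup\{\theta:y_{W,k}-\theta\in A_{W,k}\}-\varphi_W(x),$$

$$\mathfrak u_W(x)=\inf\{\theta:\theta-y_{W,k}\in A_{W,k}\}+\varphi_W(x).$$

Start from $z=0$. Go through the finitely many windows in use, from coarse levels to fine ones and in a fixed order within each level, and update

$$z\leftarrow\min\big\{\mathfrak u_W(x),\ \max\{\mathfrak l_W(x),z\}\big\}. \tag{2}$$

The final value is the prediction $\hat f_n(x)$.

A floor never exceeds the largest output in its window, and a ceiling is never below the smallest. Hence $\hat f_n$ is real-valued and continuous. The rule is lazy in that each window moves the prediction only as far as its own data demand.

### 2.3 Properties

We first prove a deterministic bound for an arbitrary test. Probability is needed only to verify the following properties of the noise.

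**Definition 2.4.** Consider the pairs $(W,k)$ for which $W$ receives at least $k\ge1$ inputs. Such a pair is *regular* if neither $\xi_{W,k}$ nor $-\xi_{W,k}$ lies in $A_{W,k}$. Its *resolution* is

$$\rho_{W,k}=\inf\{\delta>0:\ \delta+\xi_{W,k}\in A_{W,k}\text{ and }\delta-\xi_{W,k}\in A_{W,k}\}.$$

The noise is *admissible* if only finitely many pairs are irregular and $\rho_{W,k}\to0$ as $k\to\infty$ for each window that receives infinitely many inputs.

**Lemma 2.5 (Revision does not amplify errors).** Fix $n$ and $x$. Suppose that $(V,k_n(V))$ is regular for every window $V$ in use that contains $x$. If $W$ is in use, has level $j$ and contains $x$ in its core, then

$$|\hat f_n(x)-f(x)|\le\bar e+\omega_x(4h_j)+\rho_{W,k_n(W)}.$$

*Proof.* We may assume that the right-hand side is finite. Put $\beta=\bar e+\omega_x(4h_j)$.

Let $V$ be a window in use of level at least $j$. If $x\in V$, then every input in $V$ is within $4h_j$ of $x$, so

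$$|y_i-f(x)-\xi_i|\le\beta\quad\text{whenever }s_i\in V. \tag{3}$$

For $\theta\ge f(x)+\beta$, this gives $y_i-\theta\le\xi_i$ on $V$. By regularity and upward closure, the vector of these residuals is not in the test set. The same argument applies to $\theta-y_i$ when $\theta\le f(x)-\beta$. Thus

$$\mathfrak l_V(x)\le f(x)+\beta,\qquad \mathfrak u_V(x)\ge f(x)-\beta. \tag{4}$$

If $x\notin V$, then (4) holds because $\varphi_V(x)=\infty$.

Now take $\delta>\rho_{W,k_n(W)}$. For $\theta=f(x)-\beta-\delta$, (3) gives $y_i-\theta\ge\xi_i+\delta$ on $W$, so this residual vector is in the test set. Since $\varphi_W(x)=0$, we obtain $\mathfrak l_W(x)\ge f(x)-\beta-\delta$. Symmetrically, $\mathfrak u_W(x)\le f(x)+\beta+\delta$. Together with (4), this shows that $|z-f(x)|\le\beta+\delta$ after the update for $W$, whatever $z$ was before.

By (4), each later update maps $z$ to a value between $\min\{z,f(x)-\beta\}$ and $\max\{z,f(x)+\beta\}$. It therefore preserves the bound. Finally, let $\delta$ decrease to the resolution. ∎

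#### 2.3.1 Error bounds and universality

We say that the inputs *fill* a set $I$ if every open ball centred in $I$ receives infinitely many of them. If $I$ has no isolated points, this is equivalent to the inputs becoming dense relative to $I$.

**Theorem 2.6 (Universality of LARKI).** Assume (S) and use the score test.

**(I)** With probability at least $1-\gamma$, the following holds for all $n$, all levels $j$, all windows $W$ of level $j$ with $k=k_n(W)\ge1$, and all $x$ in the core of $W$:

$$|\hat f_n(x)-f(x)|\le\bar e+\omega_x(4h_j)+\Delta_P\!\left(\frac{52\,t_W(k)}k\right). \tag{5}$$

**(II)** The noise is almost surely admissible. Moreover, for any test and any admissible noise, every compact set $I$ filled by the inputs satisfies

$$\limsup_{n\to\infty}\ \sup_{x\in I}|\hat f_n(x)-f(x)|\le\bar e. \tag{6}$$

**(III)** If $\xi_i\equiv0$, these statements hold surely, and the last term of (5) can be dropped whenever $k>8t_W(k)$.

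*Proof.* (I) Call a pair $(W,k)$ *bad* if it is irregular or if $\rho_{W,k}>\Delta_P(52t/k)$, where $t=t_W(k)$. By Lem. A.1, we may bound the probability of this event as though $\xi_{W,k}$ had law $P^{\otimes k}$.

By Lem. A.2 and symmetry, irregularity has probability at most $4ke^{-t}$. For each $\delta>\Delta_P(52t/k)$, Lem. A.4 bounds the probability of $\rho_{W,k}>\delta$ by $2e^{-t}$. This bound persists as $\delta$ decreases to $\Delta_P(52t/k)$. Therefore

$$\sum_{W,k}\Pr[(W,k)\text{ is bad}]\le\sum_{W,k}6k\,e^{-t_W(k)}\le\frac{6\gamma}{10}\sum_{k\ge1}k^{-2}<\gamma. \tag{7}$$

Suppose that no pair is bad. If the last term of (5) is finite, then $n\ge k\ge52t_W(k)$, so $W$ is in use. Lem. 2.5 now gives (5).

(II) By (7) and the Borel–Cantelli lemma, almost surely only finitely many pairs are bad. Since $t_W(k)/k\to0$ for each $W$, the noise is then admissible.

Now consider any test and any admissible noise. Each window that meets $I$ receives infinitely many inputs. There are finitely many irregular pairs, so for large $n$ the hypothesis of Lem. 2.5 holds at every $x\in I$.

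Let $\epsilon>0$. By continuity of $f$ and compactness of $I$, some level $j$ satisfies $\sup_{x\in I}\omega_x(4h_j)\le\epsilon$. Cover $I$ by finitely many cores of level $j$, each meeting $I$. Eventually their windows are all in use and have resolution at most $\epsilon$. Lem. 2.5 then bounds the error on $I$ by $\bar e+2\epsilon$.

(III) All pairs are regular. Taking $\psi=\operatorname{sgn}$ shows that $T(\delta,\dots,\delta)=k$ for every $\delta>0$. Hence, when $k>8t_W(k)$, the window is in use and its resolution is zero. ∎

**Remark 2.7.** No rule can lower the limit in (6), since the targets $\pm\bar e$ with $b_i=\mp\bar e$ produce the same data.

LACKI with $\lambda=2\bar e+q$ does not attain this limit. On $[0,1]$, let the observations be $y_i=\lambda s_i$. Its estimated constant is zero, so its prediction tends to $\lambda/2$. For the target $f(s)=\lambda s+\bar e$, the error at $1$ tends to $2\bar e+q/2$. Also, LACKI fits outputs at distinct inputs to within $\lambda/2$ [3, Lem. 2.7], so its uniform error diverges under unbounded noise.

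#### 2.3.2 Optimal rates with uniformly distributed inputs

In this subsection, $\mathcal X=[0,1]^d$. For $L>0$ and $\alpha\in(0,1]$, let $\mathfrak H(L,\alpha)$ be the class of functions with $|f(x)-f(x')|\le L\|x-x'\|_\infty^\alpha$. For $u>0$, define

$$\mathcal E_P(u)=\inf\{\delta>0:(\delta/L)^{d/\alpha}\kappa_P(\delta)>u\}\in(0,\infty).$$

Since $\kappa_P$ is nondecreasing,

$$\mathcal E_P(Ku)\le K^{\alpha/d}\,\mathcal E_P(u)\qquad(K\ge1). \tag{8}$$

**Theorem 2.8 (Upper bound).** There is an absolute constant $C$ with the following property. Assume (S), i.i.d. uniform inputs and $f\in\mathfrak H(L,\alpha)$. Let $n\ge3$ and $u=\log(n/\gamma)/n$. If $C\mathcal E_P(u)\le L$, then with probability at least $1-2\gamma$, LARKI with the score test satisfies

$$\|\hat f_n-f\|_\infty\le\bar e+C\,\mathcal E_P(u).$$

*Proof.* Put $K=832$, $C=2(8K+1)$, $\delta=2\mathcal E_P(u)$ and $\ell=nu>1$. Let $h=K^{1/d}(\delta/L)^{1/\alpha}$. Since $K\delta\le L$, we have $h\le1$, and we can choose $j$ with $h\le h_j<2h$. By the choice of $\delta$,

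$$nh_j^d\ge nh_j^d\,\kappa_P(\delta)>K\ell.$$

In particular, the number $2^{jd}$ of windows of level $j$ is at most $n$.

Each of these windows contains a cube of volume $h_j^d$. By Chernoff's bound, it holds fewer than $nh_j^d/2$ inputs with probability at most $\exp(-nh_j^d/8)\le\gamma/n$. So, with probability at least $1-\gamma$, all their counts $k$ satisfy $k\kappa_P(\delta)>416\ell$.

On the other hand, $t_W(k)\le\log(20n^5/\gamma)\le8\ell$. Thus $\Delta_P(52t_W(k)/k)\le\delta$. On the event of Thm. 2.6(I), the error is therefore at most

$$\bar e+L(8h)^\alpha+\delta\le\bar e+(8K+1)\delta.\qquad∎$$

For fixed $P$ and $L$, Lem. A.5 gives the following bounds as $u\to0$. One and the same rule achieves all of them.

| Symmetric noise law | Bound on $\mathcal E_P(u)$ |
|---|---|
| Any law, including Gaussian and Cauchy | $O(u^{\alpha/(d+2\alpha)})$ |
| Supported in $[-E,E]$, with $\Pr[\xi>E-\delta]\ge c\delta^\eta$ for small $\delta$ | $O(u^{\alpha/(d+\min\{\eta,2\}\alpha)})$ |
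| No noise, or fair $\pm E$ noise | $O(u^{\alpha/d})$ |

We next show that $\mathcal E_P$ is the correct quantity for each individual law.

**Theorem 2.9 (Lower bound for every noise law).** Let $P$ be symmetric, $x_0\in\mathcal X$ and $\gamma<1/8$. Suppose that $v=\log(1/(8\gamma))/n\le2$. There is a finite $\bar e_0$, depending on these data and on $L,\alpha,d$, such that the following holds for every $\bar e\ge\bar e_0$.

For every rule $\tilde f_n$, which may depend on all these parameters, there is an instance of (S) with i.i.d. uniform inputs, $f\in\mathfrak H(L,\alpha)$ and $|b_i|\le\bar e$ for which

$$\Pr\Big[|\tilde f_n(x_0)-f(x_0)|\ge\bar e+\tfrac19\mathcal E_P(v)\Big]\ge\gamma.$$

If $P$ has a log-concave density, one can take $\bar e_0=0$.

*Proof.* Put $\delta=\mathcal E_P(v)/9$ and $g(x)=(\delta-L\|x-x_0\|_\infty^\alpha)_+$. The targets $f_\pm=\pm(\bar e+g)$ belong to $\mathfrak H(L,\alpha)$. The set $D=\{g>0\}$ has volume $|D|\le2^d(\delta/L)^{d/\alpha}$. By (8), $\delta<\mathcal E_P(v)/8\le\mathcal E_P(v/2^{d+2})$. Consequently,

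$$|D|\,\kappa_P(\delta)\le v/4\le1/2.$$

Take the laws $Q_\pm$ from Lem. A.3. Quantile coupling gives i.i.d. pairs $(\xi_i,\zeta_i)$, independent of the inputs, with $\xi_i\sim P$, $\zeta_i\sim Q_+$ and $\zeta_i\ge\xi_i+\delta$.

Under hypothesis $+$, the target is $f_+$. We set $y_i=\zeta_i$ if $s_i\in D$, and $y_i=\xi_i$ otherwise. Since $0\le g\le\delta\mathbf 1_D$, the implied errors $b_i=y_i-\xi_i-f_+(s_i)$ satisfy

$$-\bar e\le b_i\le\zeta_i-\xi_i-\bar e.$$

Hypothesis $-$ is obtained by negating the target, the outputs, the noise and the errors. We enforce the missing bound on $b_i$ below.

The Hellinger affinity of two laws is $\int\sqrt{dQ\,dQ'}$. Outside $D$, the output laws under the two hypotheses agree. Inside $D$, they are $Q_+$ and $Q_-$. By Lem. A.3, the affinity for one sample is at least $1-|D|\kappa_P(\delta)\ge1-v/4$. Affinities multiply over independent samples. Le Cam's inequality [14, Lem. 2.3] states that the two error probabilities of any decision sum to at least half the squared affinity. Hence

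$$\Pr\nolimits_+[\tilde f_n(x_0)\le0]+\Pr\nolimits_-[\tilde f_n(x_0)>0]\ge\tfrac12(1-v/4)^{2n}\ge\tfrac12e^{-nv}=4\gamma.$$

Choose $\bar e_0$ with $\Pr[\zeta_1-\xi_1>2\bar e_0]\le\gamma/n$, and truncate each $b_i$ to $[-\bar e,\bar e]$. Under either hypothesis, this changes the data with probability at most $\gamma$. The two probabilities then sum to at least $2\gamma$, so one of them is at least $\gamma$. On the corresponding event, the error is at least $\bar e+\delta$.

If $P$ has a log-concave density, take $b_i=\mp\bar e$ instead, so that $y_i=\xi_i\pm g(s_i)$. By the last statement of Lem. A.3, the affinity at an input $s\in D$ is at least $1-\kappa_P(g(s))\ge1-\kappa_P(\delta)$. The same computation applies, and no truncation is needed. ∎

Suppose that $\gamma\le\min\{n^{-a},1/16\}$ for some $a>0$, and run LARKI with parameter $\gamma/2$. By (8), the excess errors in the two theorems then differ by a factor depending only on $a$. The factor does not depend on $P$, $L$, $\alpha$ or $d$.

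Now let the inputs be the centres of the $n=m^d$ cubes of side $1/m$, and let $\xi_i\equiv0$. For fixed $\gamma$, Thm. 2.6(III) gives error $\bar e+O(L(\log n/n)^{\alpha/d})$. LACKI with $\lambda=2\bar e$ has error $2\bar e+O(Ln^{-\alpha/d})$ [3, Cor. 2.10]. Our logarithm is necessary.

**Proposition 2.10.** Fix $c_0,\epsilon\ge0$ with $c_0+\epsilon<2$. Suppose that a deterministic rule on this grid has the following properties.

1. For all $L>0$, all $f\in\mathfrak H(L,\alpha)$ and all errors bounded by $1$, its uniform error is at most $c_0+Lh^\alpha$.
2. For $f=0$ and independent fair $\pm1$ errors, its uniform error is at most $\epsilon$ with probability at least $1/2$.

Then $h\ge c(\log n/n)^{1/d}$ for large $n$, where $c=c(c_0,\epsilon,\alpha,d)>0$.

*Proof.* Let $p=\lfloor(\frac12\log_2n)^{1/d}\rfloor$. The grid contains $\lfloor m/p\rfloor^d$ disjoint cubical blocks of $p^d$ points. In the setting of property 2, each block has only $+1$ outputs with probability at least $n^{-1/2}$, independently of the others. So some block does with probability tending to one.

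For large $n$, there is thus a data set with such a block for which $\|\tilde f_n\|_\infty\le\epsilon$. Let $x_0$ be the centre of the block and let $r=p/(2m)$. The same data arise, with errors bounded by $1$, from

$$f(x)=2\big(1-\|x-x_0\|_\infty^\alpha/r^\alpha\big)_+\in\mathfrak H(2r^{-\alpha},\alpha).$$

Property 1 at $x_0$ gives $2-\epsilon\le c_0+2(h/r)^\alpha$, which proves the claim. ∎

#### 2.3.3 Dependent and asymmetric noise

The noise level of a plant may depend on its history. Suppose that $\xi_i=\sigma_iR_i$, where $s_i$ and the magnitudes $R_i\ge0$ are $\mathcal F_{i-1}$-measurable and otherwise arbitrary. Each $\sigma_i$ is a fair sign that is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.

Let $N^\pm(z,r)=\#\{i:\pm z_i>r\}$. For integers $l,m\ge0$, put $t_{l,m}=t_W(k)+2\log((l+2)(m+2))$. The *tail test* declares $z\in A_{W,k}$ if

$$\sqrt{N^+(z,m2^{-l})}-\sqrt{N^-(z,m2^{-l})}>\sqrt{2t_{l,m}}\quad\text{for some }l,m.$$

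**Theorem 2.11 (Adversarial magnitudes).** Use the tail test. For a pair $(W,k)$ and $r\in\mathbb R$, let $U(r)$ count the entries of $\xi_{W,k}$ whose magnitude exceeds $r$. With probability at least $1-\gamma$, every pair is regular and satisfies $\rho_{W,k}\le\delta:=2^{-l}$ whenever, for some $m\ge0$,

$$\sqrt{U((m-1)\delta)}-\sqrt{U((m+1)\delta)}>6\sqrt{t_{l,m+1}}. \tag{9}$$

Suppose also that, for each infinitely visited window, there are $R<\infty$ and $p>0$ such that at least $pk$ of its first $k$ magnitudes are at most $R$ for all large $k$. Then almost surely the noise is admissible, and (6) holds.

*Proof.* Write $\xi=\xi_{W,k}$. Call the pair *balanced* if

$$\Big|\sqrt{N^+(\xi,m2^{-l})}-\sqrt{N^-(\xi,m2^{-l})}\Big|\le\sqrt{2t_{l,m}}\quad\text{for all }l,m.$$

Balanced pairs are regular. For fixed $l,m$, the samples with $s_i\in W$ and $R_i>m2^{-l}$ are selected predictably. If the inequality fails, then for some $N\le k$ the sum of their first $N$ signs exceeds $\sqrt{2Nt_{l,m}}$ in absolute value. By Lem. A.1 and Hoeffding's inequality, this has probability at most $2ke^{-t_{l,m}}$. These bounds sum to less than $\gamma$ over $W,k,l,m$. So all pairs are balanced with probability at least $1-\gamma$, and almost surely all but finitely many are.

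Take a balanced pair satisfying (9). Let $r=m\delta$, $a=\sqrt{2t_{l,m+1}}$ and $\delta'>\delta$. The number $U(r+\delta)/2$ lies between $N^+(\xi,r+\delta)$ and $N^-(\xi,r+\delta)$. Hence

$$\sqrt{N^-(\xi+\delta',r)}\le\sqrt{N^-(\xi,r+\delta)}\le\sqrt{U(r+\delta)/2}+a.$$

We also have

$$\sqrt{N^+(\xi+\delta',r)}\ge\sqrt{U(r-\delta)/2}-a.$$

For $m\ge1$, this follows in the same way. For $m=0$, the count on the left is at least $N':=k-N^-(\xi,\delta)\ge N^+(\xi,\delta)$. Balance gives $\sqrt{k-N'}\le\sqrt{N'}+a$, and so $\sqrt{k/2}\le\sqrt{N'}+a$. This is the claim, as $U(-\delta)=k$.

By (9), the difference of the two square roots exceeds $3a-2a=a$. Thus $\delta'+\xi\in A_{W,k}$. The same argument applies to $-\xi$, so $\rho_{W,k}\le\delta$.

For the last statement, fix $\delta$ and let $J=\lceil R/\delta\rceil$. Summing the left-hand side of (9) over $m=0,2,\dots,2J$ gives at least $\sqrt k\,(1-\sqrt{1-p})$. One of these $J+1$ terms is therefore of order $\sqrt k$, while the right-hand sides are $O(\sqrt{\log k})$. So (9) holds for large $k$. Since $l$ was arbitrary, the noise is admissible, and Thm. 2.6(II) gives (6). ∎

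If a bound $|\xi_i|\le E$ is known, symmetry can be dropped. For this we use the *set membership test* $A_{W,k}=\{z:\max_iz_i>E\}$.

**Corollary 2.12.** Assume (S) without symmetry, and let $|\xi_i|\le E$. Suppose that $\Pr[\xi>E-\delta]$ and $\Pr[\xi<-E+\delta]$ are at least $c\delta^\eta$ for $0<\delta\le2E$. With the set membership test, Thm. 2.6(I) holds for all windows in use, with last term $(t_W(k)/(ck))^{1/\eta}$.

*Proof.* Every pair is regular and has resolution at most $2E$. By Lem. A.1, $\Pr[\rho_{W,k}>\delta]\le2e^{-ck\delta^\eta}$. Sum as in (7) and apply Lem. 2.5. ∎

For uniform inputs, choosing $h_j\asymp(\log n/n)^{1/(d+\eta\alpha)}$ gives the rate of [5] with high probability. Here $E$ must be known, but $L$ and $\alpha$ need not be, and unknown systematic errors add only $\bar e$.

#### 2.3.4 Guarantees for online learning

Along a trajectory, no density assumption is needed.

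**Theorem 2.13.** For any test, suppose that the noise is admissible and the inputs remain in a compact set. Then

$$\limsup_{n\to\infty}|\hat f_n(s_{n+1})-f(s_{n+1})|\le\bar e.$$

*Proof.* For every window $W$, either $k_n(W)\to\infty$ or $s_{n+1}\notin W$ for all large $n$. Apply this to the finitely many windows that occur in irregular pairs. It follows that the hypothesis of Lem. 2.5 eventually holds at $x=s_{n+1}$.

Given $\epsilon>0$, choose $j$ with $\omega_x(4h_j)\le\epsilon$ on the compact set, and cover that set by finitely many cores of level $j$. By the same dichotomy, for large $n$ the point $s_{n+1}$ lies in the core of a window of level $j$ that is in use and has resolution at most $\epsilon$. Lem. 2.5 bounds the error by $\bar e+2\epsilon$. ∎

#### 2.3.5 Computational effort

Evaluating $T(z)$ amounts to an isotonic regression of the signs of the $z_i$ on their magnitudes. The function $\theta\mapsto T(y-\theta)$ is nonincreasing and changes only at averages $(y_i+y_{i'})/2$, so floors and ceilings can be found by binary search. On $[0,1]^d$, each input lies in at most $4^d$ windows per level, and $O(n)$ levels are in use. For fixed $d$, LARKI with the score test therefore runs in polynomial time.

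## 3 Lazily revised inference and model-reference adaptive control

We use the discrete-time error dynamics of [3, Sec. 3.2]:

$$e_{n+1}=Me_n+\tau\big(f(x_n)-\hat f_n(x_n)\big),\qquad x_n=x_n^{\rm ref}-e_n\in\mathbb R^d.$$

Here $\tau>0$ is the time step. The predictor $\hat f_n$ is trained componentwise on measurements at $s_i=x_{i-1}$, $i\le n$. If the systematic errors are adapted to the filtration, these inputs are predictable, so Thms. 2.6 and 2.11 apply.

Let $G=\tau\sum_{i\ge0}\|M^i\|$, with the matrix norm induced by the maximum norm. For bounded errors and bounded innovations, the limiting tracking bound in [3, Thm. 3.4] is at least $G(2\bar e+q/2)$.

**Theorem 3.1 (Tracking).** Let $f$ be bounded and continuous, let the reference be bounded, and let $M$ have spectral radius less than one. If the noise in each component is admissible, then

$$\limsup_{n\to\infty}\|e_n\|_\infty\le G\bar e.$$

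In particular, under (S), with the score test and no systematic error, $e_n\to0$ almost surely.

*Proof.* Consider one component. As in the proof of (4), a regular pair has floor at most $\sup f+\bar e$ and ceiling at least $\inf f-\bar e$. Each of the finitely many irregular pairs has a floor bounded above and a ceiling bounded below. By (2), the predictors are therefore bounded uniformly in $n$ and $x$.

Since $G<\infty$, the errors $e_n$ and the states $x_n$ are bounded. Let $\epsilon>0$. Thm. 2.13 gives an $N$ such that $\|f(x_n)-\hat f_n(x_n)\|_\infty\le\bar e+\epsilon$ for $n\ge N$. Thus

$$\|e_{N+k}\|_\infty\le\|M^k\|\,\|e_N\|_\infty+G(\bar e+\epsilon).$$

Let $k\to\infty$ and then $\epsilon\to0$. ∎

## 4 Conclusions

Revising a prediction from coarse to fine scales learns every continuous target up to the systematic part of the observational error. It needs no knowledge of that error, the noise law or the regularity of the target. The same mechanism improves the online and tracking guarantees.

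Our bounds match for polynomially small failure probabilities, and a logarithmic gap remains at fixed confidence. For laws that are not log-concave, the lower bound uses sufficiently large systematic errors, so faster rates may be possible when these are known to be absent. We have not optimised the constants or evaluated the rule numerically. Unlike LACKI, the rule comes with no bound on the Hölder constants of its predictors. Such a bound would be useful in predictive control.

## Appendix A: Monotone scores for symmetric noise

### A.1 Background and related work

Comparing confidence intervals across scales goes back to Lepski [6] and to Goldenshluger and Nemirovski [7]. Update (2) is a form of that idea. The feature we need is that Lem. 2.5 has constant one and makes no use of the interval widths, which systematic errors can distort.

Inverting a monotone test is the method of Hodges and Lehmann [8]. Rank tests with data-dependent scores are developed in [9], and multiscale signed-rank tests in [10]. Chichignoud and Lederer [11] adapt to both smoothness and symmetric noise through local M-estimators.

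For a single location parameter without systematic errors, Compton and Valiant [12] attain two-point testing rates up to logarithms for mixtures of symmetric log-concave laws. Wang and Gao [13] attain them up to constants for symmetric unimodal laws under a hazard-rate condition. Our tail test is a half-line version of the count comparisons in [12]. Lem. A.3 constructs a least favourable pair in the spirit of Huber [15], and Lem. A.1 is a form of Doob's optional skipping theorem.

### A.2 Derivations

**Lemma A.1 (Predictable selection).** Let $\zeta_i$ be $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$, and of law $Q$. Let $i_1<i_2<\cdots$ be the indices $i$ at which given events $D_i\in\mathcal F_{i-1}$ occur. For every Borel set $S\subset\mathbb R^k$,

$$\Pr[i_k<\infty,\ (\zeta_{i_1},\dots,\zeta_{i_k})\in S]\le Q^{\otimes k}(S).$$

*Proof.* The event $\{i_k=i\}$ lies in $\mathcal F_{i-1}$, and on it the earlier selected values are determined by $\mathcal F_{i-1}$. For a Borel function $g\ge0$, conditioning and summing over $i$ give

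$$\mathbb E\big[\mathbf 1_{i_k<\infty}\,g(\zeta_{i_1},\dots,\zeta_{i_k})\big]\le\mathbb E\Big[\mathbf 1_{i_{k-1}<\infty}\int g(\zeta_{i_1},\dots,\zeta_{i_{k-1}},z)\,Q(dz)\Big].$$

Iterate this inequality, starting from $g=\mathbf 1_S$. ∎

**Lemma A.2 (Noise alone is rarely rejected).** If $\xi=(\xi_1,\dots,\xi_k)$ has independent symmetric entries, then $\Pr[T(\xi)>8t]\le2ke^{-t}$.

*Proof.* Condition on the magnitudes and order them decreasingly. The signs $\sigma_i$ are independent and fair, where zero entries receive auxiliary signs. For $\psi\in\Psi$, we have $\psi(\xi_i)=\sigma_iv_i$ with $v_i=\psi(|\xi_i|)$ and $v_1\ge\dots\ge v_k\ge0$.

For $0\le m\le\log_2k$, consider the block of indices $i\le k$ with $2^m\le i<2^{m+1}$. Let $S_m\ge0$ be the largest initial partial sum of its signs, including the empty sum. By summation by parts, the block contributes at most $v_{2^m}S_m$ to $\sum_i\sigma_iv_i$. Grouping indices into the intervals $(2^{m-1},2^m]$ gives $\sum_iv_i^2\ge\sum_m2^{m-1}v_{2^m}^2$. Hence

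$$T(\xi)\le\sum_m\sup_{v\in\mathbb R}\big(2vS_m-2^{m-1}v^2\big)=4\sum_mY_m,\qquad Y_m=\frac{S_m^2}{2^{m+1}}.$$

The maximal form of Hoeffding's inequality [16] gives $\Pr[S_m\ge x]\le e^{-x^2/2^{m+1}}$ for $x>0$. Thus $\Pr[Y_m\ge x]\le e^{-x}$ and $\mathbb Ee^{Y_m/2}\le2$. The $Y_m$ are independent, so $\mathbb Ee^{T(\xi)/8}\le2^{1+\log_2k}=2k$. Apply Markov's inequality. ∎

**Lemma A.3 (Optimal score and least favourable pair).** Let $\xi\sim P$ be symmetric, $\delta>0$, $Z=\xi+\delta$ and $\kappa=\kappa_P(\delta)$.

1. Some $\psi_*\in\Psi$ satisfies $\mathbb E\psi_*(Z)=\mathbb E\psi_*(Z)^2=\kappa$.
2. There is a law $Q_+$ that stochastically dominates the law of $Z$ and has affinity at least $1-\kappa$ with its reflection $Q_-$ about $0$.
3. If $P$ has a log-concave density, $Q_+$ can be taken to be the law of $Z$.

*Proof.* Let $\mu$ be the law of $|Z|$, and let $m(r)=\mathbb E[\operatorname{sgn}Z\mid|Z|=r]$. In $L^2(\mu)$,

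$$\mathbb E[2\psi(Z)-\psi(Z)^2]=\|m\|^2-\|m-\psi\|^2.$$

A maximiser $\psi_*\in\Psi$ exists by Helly's selection theorem and dominated convergence.

Let $g$ be bounded and nondecreasing on $[0,\infty)$, with $g(0)=0$. For $\epsilon>0$, the function $\min\{\psi_*+\epsilon g,1\}$ extends to an element of $\Psi$. Since $m\le1$, it is at least as close to $m$ as $\psi_*+\epsilon g$ is. Thus $\|m-\psi_*\|\le\|m-\psi_*-\epsilon g\|$. Letting $\epsilon\to0$ gives

$$\langle m-\psi_*,g\rangle\le0. \tag{10}$$

Taking $g=\psi_*$, and also comparing with $(1-\epsilon)\psi_*$, yields $\langle m,\psi_*\rangle=\|\psi_*\|^2$. This proves statement 1.

Let $Q_0$ be the symmetric law whose magnitude has law $\mu$, and put $dQ_\pm=(1\pm\psi_*)\,dQ_0$. For $r>0$, (10) with $g=\mathbf 1_{[r,\infty)}$ gives

$$Q_+([r,\infty))=\tfrac12\int_{[r,\infty)}(1+\psi_*)\,d\mu\ge\Pr[Z\ge r],$$

$$Q_+((-\infty,-r])=\tfrac12\int_{[r,\infty)}(1-\psi_*)\,d\mu\le\Pr[Z\le-r].$$

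These inequalities imply stochastic domination. The affinity is $\int\sqrt{1-\psi_*^2}\,dQ_0\ge1-\kappa$. This proves statement 2.

Finally, suppose that $P$ has a log-concave density $p$. Wherever it is defined, the ratio $p(r+\delta)/p(r-\delta)$ is at most one and nonincreasing in $r\ge0$. Therefore

$$m(r)=\frac{p(r-\delta)-p(r+\delta)}{p(r-\delta)+p(r+\delta)}$$

agrees $\mu$-almost everywhere with an element of $\Psi$. Hence $\psi_*=m$ in $L^2(\mu)$, and $Q_+$ is the law of $Z$. ∎

**Lemma A.4 (Shifts are detected).** Let $\xi\sim P^{\otimes k}$ with $P$ symmetric. If $k\kappa_P(\delta)\ge52t$, then $\Pr[T(\xi+\delta)\le8t]\le e^{-t}$.

*Proof.* With $\psi_*$ and $\kappa$ as in Lem. A.3, put $V_i=2\psi_*(\xi_i+\delta)-\psi_*(\xi_i+\delta)^2$. Then $|V_i|\le3$, $\mathbb EV_i=\kappa$ and $\mathbb EV_i^2\le9\kappa$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{-V_i/18}\le1-\kappa/18+\kappa/36\le e^{-\kappa/36}.$$

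As $T(\xi+\delta)\ge\sum_iV_i$, Markov's inequality bounds the probability by $\exp(8t/18-k\kappa/36)\le e^{-t}$. ∎

**Lemma A.5 (Explicit bounds).** Let $\xi\sim P$ be symmetric.

1. If $\Pr[|\xi|\le R]\ge1/2$, then $\kappa_P(\delta)\ge\delta^2/(2R+2)^2$ for $0<\delta\le1$.
2. If $|\xi|\le E$, then $\kappa_P(\delta)\ge\Pr[\xi>E-\delta]$ for all $\delta>0$.

*Proof.* Let $\phi(z)$ be $z/(R+1)$ truncated to $[-1,1]$. By symmetry and monotonicity,

$$a:=\mathbb E\phi(\xi+\delta)=\mathbb E[\phi(\xi+\delta)-\phi(\xi)]\ge\frac{\delta}{2R+2}.$$

The score $a\phi\in\Psi$ gives $\kappa_P(\delta)\ge2a^2-a^2=a^2$, which proves statement 1.

For statement 2, take $\psi(z)=\operatorname{sgn}(z)\mathbf 1_{|z|>E}$. Then $\psi(\xi+\delta)=\mathbf 1_{\xi>E-\delta}$. ∎
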